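# Optimal designs in polynomial regression with squared exponential correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design problem for the best linear unbiased estimator in polynomial regression of fixed degree on $[-L,L]$, when the errors have the covariance kernel $e^{-(s-t)^2/2}$ and there is no additional measurement noise. The continuous time model is degenerate for this kernel, so the usual asymptotic design theory does not apply. We replace it by a theory based on a planar domain, the Hele-Shaw droplet generated by the design points.

For every $\gamma>0$, all sufficiently large $N$ and $\gamma\le L^2\le N/(2+\gamma)$, we find the exact $D$-optimal $N$-point design. Whatever the degree, $\lfloor N/2\rfloor$ points coalesce at one end-point and the others at the opposite one, where coalescing points represent observations of derivatives. The constant $2$ is sharp. We also obtain the optimal value of the criterion asymptotically for all $L\le N/(20\sqrt{\log N})$. On a fixed interval all designs are equivalent to first order, which yields a limit conjectured by Xu and Stein.

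## 1 Introduction

Correlation makes the choice of an experimental design a non-convex problem. Exact solutions are known mainly for Markov errors and models of low degree [see, for example, Dette, Kunert and Pepelyshev (2008)]. The general results are asymptotic and share a starting point. One computes the covariance matrix $D^*$ of the best linear unbiased estimator (BLUE) based on the whole trajectory, and then looks for designs which approach it [see Sacks and Ylvisaker (1966) and Näther (1985)].

Dette, Pepelyshev and Zhigljavsky (2016) carried out this programme for triangular kernels. Their optimal signed measure has a density in the interior and a mass at each end-point, and each of these masses is realized by a single observation. For smoother processes, derivatives at the end-points enter the BLUE [see Dette, Pepelyshev and Zhigljavsky (2019)]. For general kernels on a finite design space, numerical efficiency bounds are available [see Pázman, Hainy and Müller (2022) and Hainy, Müller and Pázman (2025)].

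The squared exponential kernel, a standard choice in computer experiments, lies outside the asymptotic theory. Its reproducing kernel Hilbert space contains no non-zero polynomial [Minh (2010)], so that $D^*=0$ and there is no optimal signed measure to discretize. The known results concern special designs. Loh and Lam (2000) and Xu and Stein (2017) used explicit factorizations for equidistant points, and the latter authors conjectured the asymptotic behaviour for every monomial trend. Dette and Zhigljavsky (2021) related the decay of the variance to the moment problem by considering derivatives at one point. Nearly coinciding "twin points" have been found numerically in designs for prediction [Crary (2002)].

In this paper we optimize over all designs. The model is
$$
y(t)=\theta^Tf(t)+\varepsilon(t),\qquad f(t)=(1,t,\dots,t^{m-1})^T,\qquad t\in[-L,L], \tag{1.1}
$$
where $\varepsilon$ is a centered Gaussian process with covariance kernel
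$$
K(s,t)=e^{-(s-t)^2/2}. \tag{1.2}
$$
The kernel $e^{-\lambda(s-t)^2}$ on an interval of length $\Lambda$ reduces to this case with $2L^2=\lambda\Lambda^2$. We allow $L$ to depend on the sample size $N$, so the results cover growing intervals as well as fixed ones.

Our approach is to inject an area $\pi$ of incompressible fluid into the complex plane at each design point. The information matrix is then controlled by the real section of the resulting droplet, which may extend far beyond the design interval. Maximizing its width gives, in the location model and for $L\le N/(20\sqrt{\log N})$,
$$
\min \mathrm{Var}(\hat\theta_{BLUE})\sim
\begin{cases}\sqrt{\pi/(2N+4L^2)},& N\ge 2L^2,\\[2pt] \sqrt{2\pi}\big/\big(2L+\sqrt{2N}\big),& N\le 2L^2.\end{cases} \tag{1.3}
$$

A finer analysis gives the main result, which identifies the optimal design exactly. If $N$ is large, $N/L^2$ stays above $2$ by a fixed margin, and $L$ stays away from zero, then the $D$-optimal design splits the observations as equally as possible between the two end-points. If $N/L^2$ stays below $2$ by a fixed margin, interior points are necessary. They remain a vanishing proportion of the design as long as $L=o(N/\sqrt{\log N})$.

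Several tools come from complex analysis. Droplets generated by point sources are classical quadrature domains [see Richardson (1972), Aharonov and Shapiro (1976) and Sakai (1982)], and our bound for their width is a two-sided relative of an estimate of Sakai (1998). The link between Hele-Shaw flow and weighted spaces of analytic functions is also known [see Hedenmalm and Makarov (2013)]. The idea of constructing an approximate reproducing kernel and correcting it by a $\bar\partial$-estimate is taken from Hedenmalm and Wennman (2020). We need such an expansion uniformly in the design and derive it from a contour integral.

Section 2 describes the information matrix of a general design, and Section 3 contains the optimal designs. The theorems are proved in Appendix A. Appendix B provides the facts on droplets and on the Fock space which these proofs use.

## 2 The information matrix of a design

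We first admit coinciding points (Section 2.1) and attach a droplet to each design (Section 2.2). The droplet is then used to approximate the information matrix (Section 2.3) and, much more accurately, its increment under one additional observation (Section 2.4).

Throughout, $m\ge1$ is fixed and
$$\Delta_N=\sqrt{(\log N)/N}.$$
The constants $c,C>0$, the $O$-terms and the meaning of "sufficiently large" depend only on $m$ and on quantities declared to be fixed. The Loewner ordering is denoted by $\preceq$.

### 2.1 Designs with coalescing points

An $N$-point design is a multiset $T=\{t_1,\dots,t_N\}\subset[-L,L]$. At a point $t$ of multiplicity $n_t$ we observe $y(t),y'(t),\dots,y^{(n_t-1)}(t)$. Let $\mathbf X$ and $\mathbf\Sigma$ be the design matrix and the covariance matrix of these observations, and put
$$M(T)=\mathbf X^T\mathbf\Sigma^{-1}\mathbf X .$$
For $N\ge m$ the BLUE has covariance matrix $M(T)^{-1}$. A design is *$D$-optimal* if it maximizes $\det M(T)$ among all $N$-point designs.

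The observations are equivalent to the divided differences $y[t_1],\dots,y[t_1,\dots,t_N]$. Their means and their non-singular covariance matrix depend continuously on the points, so $M$ is continuous on $[-L,L]^N$. Hence optimal designs exist, and admitting multiple points does not change the supremum of the criterion.

Translating a design replaces $M$ by $QMQ^T$ with a unit lower triangular matrix $Q$. In particular, $\det M$ and $M_{11}$ are invariant under translations. They are also invariant under reflection.

### 2.2 The droplet of a design

There is a unique compactly supported function $u=u_T\ge0$ on $\mathbb C$, continuously differentiable outside $T$, such that
$$
\Delta u=4\cdot\mathbf 1_{\{u>0\}}-4\pi\sum_t n_t\delta_t \tag{2.1}
$$
[see Sakai (1982) and Gustafsson and Sakai (1994)]. Sums over $t$ always run over distinct design points. We call the open set $\Omega=\Omega_T=\{u>0\}$ the *droplet* of $T$. Let $[a,b]$ be the smallest closed interval containing $\Omega\cap\mathbb R$, and put
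$$R=R(T)=(b-a)/2 .$$

**Lemma 2.1.** *The function $u(x+iy)$ is even in $y$ and non-increasing in $|y|$. Every component of $\Omega$ is simply connected and contains a design point. A conformal map of the unit disc $\mathbb D$ onto a component, chosen real and increasing on $(-1,1)$, has the form*
$$
\varphi(\zeta)=x_0+\sum_t w_tB_t(\zeta),\qquad B_t(\zeta)=\frac{\zeta-s_t}{1-s_t\zeta}. \tag{2.2}
$$
*Here the sum is over the design points in that component, $\varphi(s_t)=t$ and $w_t>0$. If $s_t=\tanh\eta_t$, then*
$$
n_t=w_t\sum_{t'}w_{t'}\,\mathrm{sech}^2(\eta_t-\eta_{t'}). \tag{2.3}
$$

Suppose that $-L$ and $L$ lie in the same component. Then it is the only component. We normalize $\varphi$ by requiring $\varphi(\pm\tanh\eta_L)=\pm L$ for some $\eta_L>0$, and we set
$$\tau=\tau(T)=\tanh 2\eta_L<1 .$$
In this case $R=\sum w_t$, $a=x_0-R$ and $b=x_0+R$. In all other cases we set $\tau(T)=1$. Finally, define
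$$
R^*=R^*(N,L)=\begin{cases}\sqrt{N+2L^2},&N\ge2L^2,\\ L+\sqrt{N/2},&N\le 2L^2.\end{cases}
$$

**Lemma 2.2.** *Every $N$-point design satisfies*
$$
\sqrt N\le R\le L\tau+\sqrt{N(1-\tau^2/2)}\le R^*,\qquad \tau\le 2L/\sqrt N. \tag{2.4}
$$
*If $\tau<1$, then also $|x_0|\le L\le R\le\sqrt{N/(1-\tau^2)}$.*

**Example 2.1.** For one point $t$ of multiplicity $n$, the droplet is the disc $|z-t|<\sqrt n$, on which
$$
u(z)=|z-t|^2-n-n\log(|z-t|^2/n). \tag{2.5}
$$
Now place $i$ points at $-L$ and $j$ points at $L$, with $i+j=n$. If $\sqrt i+\sqrt j\le2L$, the sum of the two functions (2.5) solves (2.1), and $\tau=1$. Otherwise $\tau<1$, because by Lemma 2.1 a component with only one distinct design point is such a disc. Writing $w_{\pm L}=R(1\pm\kappa)/2$ with $|\kappa|\le1$, we obtain from (2.2) and (2.3)
$$
\tau=2L/R,\qquad x_0=\kappa L,\qquad R^2=n+2L^2(1-\kappa^2),\qquad j-i=\kappa R^2. \tag{2.6}
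$$
For $i=j$ we have $b=-a=R^*(n,L)$ in both cases.

### 2.3 The precision of the BLUE

Define
$$
H(a,b)=\frac1{\sqrt{2\pi}}\int_a^b f(x)f^T(x)\,dx,
$$
and note that $\det H(a,b)=R^{m^2}\det H(-1,1)$.

**Theorem 2.1.** *Fix $\tau_0\in(0,1)$ and let $N$ be sufficiently large.*

*(a) For every $L>0$ and every $N$-point design, $M(T)\preceq(1+C\Delta_N)H(a,b)$.*

*(b) If $\tau(T)\le\tau_0$, then also $M(T)\succeq(1-C\Delta_N)H(a,b)$.*

For fixed $L$, Lemma 2.2 gives $\tau\to0$, $a=-\sqrt N+O(1)$ and $b=\sqrt N+O(1)$, uniformly in the design. This proves the following result.

**Corollary 2.1.** *Let $L$ be fixed. For sufficiently large $N$, every $N$-point design satisfies*
$$
(1-C\Delta_N)\,H(-\sqrt N,\sqrt N)\preceq M(T)\preceq(1+C\Delta_N)\,H(-\sqrt N,\sqrt N).
$$

As an application, fit a centered Gaussian process with kernel $\sigma^2K$ to the values of $t^k$ on $T$. The maximum likelihood estimate of $\sigma^2$ is $M_{k+1,k+1}(T)/N$, and hence
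$$
\hat\sigma^2\sim\frac{N^{k-1/2}}{\sqrt{2\pi}\,(k+1/2)} .
$$
This is the limit conjectured by Xu and Stein (2017) for equidistant points. It holds for every sequence of designs on a fixed interval.

### 2.4 The effect of one additional observation

Theorem 2.1 is too coarse to locate individual design points. This is done by the next result, in which $T+x$ denotes the design $T$ with the point $x$ added.

**Theorem 2.2.** *Fix $\tau_0=\tanh2\eta_0\in(0,1)$ and $p\in\mathbb N$. Let $T$ be an $n$-point design with $\tau(T)\le\tau_0$, where $n$ is sufficiently large. Put $g=\varphi/\sqrt n$, and let $\widetilde M$ denote information matrices for the rescaled vector $f(t/\sqrt n)$. Then for $|\eta|\le\eta_0$*
$$
\widetilde M\big(T+\varphi(\tanh\eta)\big)=\widetilde M(T)+n^{-1/2}\psi(\eta)\psi^T(\eta), \tag{2.7}
$$
*where $\psi=\sum_{k<p}n^{-k}\psi_k+O(n^{-p})$ in $C^2[-\eta_0,\eta_0]$, and*
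$$
\psi_0(\eta)=(8\pi)^{-1/4}\left(\frac{f(g(1))}{\sqrt{g'(1)}}\,e^{\eta}+(-1)^n\frac{f(g(-1))}{\sqrt{g'(-1)}}\,e^{-\eta}\right). \tag{2.8}
$$
*The coefficients $\psi_k\in C^2[-\eta_0,\eta_0]$ depend only on $g$ and on the parity of $n$. They are bounded Lipschitz functions of $g$ for the supremum norm on a disc $|\zeta|\le\rho$, where $\rho=\rho(\tau_0)>1$.*

By (2.8), the matrix $\psi_0\psi_0^T$ is a convex function of $\eta$. This convexity drives the design points to the boundary.

## 3 Optimal designs

### 3.1 The best achievable precision

**Theorem 3.1.** *Let $N$ be sufficiently large and $0<L\le N/(20\sqrt{\log N})$. Then*
$$
\max_T\det M(T)=(1+O(\Delta_N))\det H(-R^*,R^*),
$$
*and every $D$-optimal design satisfies $R(T)\ge(1-C\Delta_N)R^*$.*

For $m=1$ this is (1.3). The proof gives an explicit design attaining this value, with $O(L\sqrt{\log N}+\log N)$ interior points.

### 3.2 Exact optimal designs

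Let $T_N^*$ be the design with multiplicity $\lfloor N/2\rfloor$ at $-L$ and multiplicity $\lceil N/2\rceil$ at $L$.

**Theorem 3.2.** *Consider the model (1.1) with kernel (1.2), and let $\gamma\in(0,1)$. There is a number $N_0=N_0(m,\gamma)$ such that the following statements hold for all $N\ge N_0$ and $L>0$.*

*(a) If $N\ge(2+\gamma)L^2$, every $D$-optimal design is supported in $\{-L,L\}$.*

*(b) If in addition $L^2\ge\gamma$, the $D$-optimal designs are exactly $T_N^*$ and its reflection.*

*(c) If $N\le(2-\gamma)L^2$, every $D$-optimal design has a point in $(-L,L)$.*

For the kernel $e^{-\lambda(s-t)^2}$ on an interval of length $\Lambda$, the transition therefore occurs at $N\approx\lambda\Lambda^2$, for every degree.

On a fixed interval the statement about the support extends to all linear criteria, including $A$- and $c$-optimality.

**Theorem 3.3.** *Fix $L>0$ and a non-negative definite matrix $A\ne0$. For sufficiently large $N$, every $N$-point design minimizing $\operatorname{tr}(AM(T)^{-1})$ is supported in $\{-L,L\}$.*

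### 3.3 Weak convergence of optimal designs

The end-points attract almost all observations even far below the threshold of Theorem 3.2.

**Theorem 3.4.** *Let $N\to\infty$, with $L=L_N$ bounded away from zero and $L\sqrt{\log N}/N\to0$. Then every $D$-optimal design has $N/2+o(N)$ points within distance $o(\min\{L,\sqrt N\})$ of each end-point. In particular, the empirical distribution of the points $t_i/L$ converges weakly to $\frac12(\delta_{-1}+\delta_1)$.*

### 3.4 Implementation and limitations

Under the assumptions of Theorem 3.2(b), no design with $N$ distinct points is optimal. The optimal value is approached by two tight clusters of distinct points at the ends of the interval, and every maximizing sequence behaves in this way.

The same limit arises from noisy data. Add independent measurement errors of variance $\sigma^2$, and let $M_\sigma$ be the resulting information matrix. Then $M_\sigma(T)\preceq M(T)$ for all $T$, and $M_\sigma(T)\to M(T)$ as $\sigma\to0$ if the points are distinct. By continuity of $M$, for fixed $N$ every limit point of the $D$-optimal designs for $M_\sigma$ is $T_N^*$ or its reflection.

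Tight clusters produce badly conditioned covariance matrices, and we make no claim for a fixed positive noise level. We have not computed $N_0$. The exact optimal designs for $N\le(2+o(1))L^2$ also remain undetermined.

## Appendix A. Proofs of the theorems

We use the notation and the lemmas of Appendix B, which does not depend on this appendix. In particular, $P$ is the projection onto the subspace $V_T$ of the Fock space, $k_z$ is the normalized reproducing kernel, and $\lambda_q$ is the functional (B.6).

### A.1 Proof of Theorem 2.1

Let $q=v^Tf$ with $\max_{[a,b]}|q|=1$. Put $D=3\sqrt{\log R}$ and $J'=[a-D,b+D]$. By equivalence of norms on polynomials of degree less than $m$, we have on $J'$
$$\check q=O(1),\qquad \check q'=O(R^{-1}),\qquad \check q-q=O(R^{-2}).$$
For the same reason, $\int_Jq^2\ge cR$ for every interval $J\subset J'$ of length at least $R$.

For an interval $J\subset J'$ define $U_J=(2\pi)^{-1/2}\int_J\check q(x)k_x\,dx$. We have $\langle k_x,k_{x'}\rangle=K(x,x')$, $\int K(x,x')dx'=\sqrt{2\pi}$ and $\int_J\int_{\mathbb R\setminus J}K=O(1)$. Therefore
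$$
\|U_J\|^2=\frac1{\sqrt{2\pi}}\int_Jq^2+O(1),\qquad \langle U_J,U_{J'}\rangle=\frac1{\sqrt{2\pi}}\int_Jq^2+O(1). \tag{A.1}
$$
By Lemma 2.1, $\Omega$ lies in the strip $a\le\operatorname{Re}z\le b$. Lemma B.3 thus bounds the part of the integral (B.6) outside $J'$, and gives
$$
|\lambda_q(F)-\langle F,U_{J'}\rangle|\le CR^{-1}\|F\|,\qquad F\in V_T. \tag{A.2}
$$
By (B.7) it follows that $v^TM(T)v\le v^TH(a,b)v+O(D)$. Since $R\ge\sqrt N$, we have $D/R\le C\Delta_N$, and (a) follows.

Next let $J=[a_1,b_1]\subset[a,b]$ have length at least $R$, and suppose that $\|P^\perp k_x\|\le R^{-2}$ on $J$. Then $\|P^\perp U_J\|\le C/R$. By (A.1) and (A.2), both $\lambda_q(PU_J)$ and $\|PU_J\|^2$ equal $v^TH(a_1,b_1)v+O(1)$. Using $PU_J$ in (B.7), we obtain
$$
M(T)\succeq(1-C/R)\,H(a_1,b_1). \tag{A.3}
$$
If $\tau\le\tau_0$, Lemma B.1 gives $u(x)\ge c\min\{x-a,b-x\}^2$ on $[a,b]$. By Lemma B.3 we may then take $a_1-a=b-b_1=C\sqrt{\log R}$, which proves (b). $\square$

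### A.2 Proof of Theorem 2.2

Let $\rho$, $s_0$ and $E$ be as in Lemma B.1, and choose $r\in(s_0,1/\rho)$. For $h$ holomorphic in the annulus $1/\rho<|\omega|<\rho$, define
$$
F[h](z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{e^{z\varphi(\zeta)}}{E(\varphi(\zeta))}\sqrt{\varphi'(\zeta)}\;h(1/\zeta)\,\frac{d\zeta}\zeta , \tag{A.4}
$$
where the root is positive on $(-1,1)$. We shall choose $h$ so that $F[h]$ belongs to the space of the enlarged design and is almost orthogonal to $V_T$.

We use Laplace's method in the following form [see Hörmander (1983), Theorem 7.7.5]. Let $\Psi$ and $A$ have uniformly bounded derivatives of each order on a fixed interval around $0$. Assume that $\Psi(0)=\Psi'(0)=0$ and $\operatorname{Re}\Psi(\vartheta)\le-c\vartheta^2$. Then
$$
\int e^{n\Psi}A\,d\vartheta=\sqrt{\frac{2\pi}{-n\Psi''(0)}}\Big(\sum_{k\le p}n^{-k}A_k+O(n^{-p-1})\Big),\qquad A_0=A(0).
$$
Each $A_k$ is linear in finitely many derivatives of $A$ at $0$. Its coefficients are polynomials in $1/\Psi''(0)$ and in the derivatives of $\Psi$ at $0$.

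*Step 1: expansion near $\partial\Omega$.* Since $|E(w)|^2=e^{|w|^2}$ on $\partial\Omega$, the identity
$$E(\varphi(\omega))\,E(\varphi(1/\omega))=e^{\varphi(\omega)\varphi(1/\omega)}$$
holds on the unit circle, and hence in the annulus. For $z=\varphi(\omega)$, move the contour in (A.4) to $\zeta=e^{i\vartheta}/\omega$, $|\vartheta|\le\pi$. By Lemma B.1(b),
$$
\frac{e^{z\varphi(\zeta)}}{E(\varphi(\zeta))}=E(z)e^{n\Psi(\vartheta)},\qquad
\Psi(\vartheta)=\int_{1/\omega}^{\zeta}\big(g(\omega)-g(1/\zeta')\big)g'(\zeta')\,d\zeta' ,
$$
where the integral is taken along the contour. Thus $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=-g'(\omega)g'(1/\omega)$.

For $|\omega|=1$ we have $\operatorname{Re}\Psi=-\frac12|g(\zeta)-g(1/\omega)|^2\le-c\vartheta^2$. The function $\Psi/\vartheta^2$ is uniformly Lipschitz in $\omega$. Hence such a bound persists for $\big||\omega|-1\big|\le\delta$, with a fixed small $\delta>0$. For these $\omega$, Laplace's method gives
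$$
F[h](\varphi(\omega))=\frac{E(\varphi(\omega))}{\sqrt{2\pi\varphi'(\omega)}}\Big(\sum_{k\le p}n^{-k}\mathcal L_kh(\omega)+O(n^{-p-1})\Big). \tag{A.5}
$$
Here $\mathcal L_0$ is the identity and the $\mathcal L_k$ are differential operators. Their coefficients are polynomials in $\omega^{\pm1}$, in $1/g'(\omega^{\pm1})$ and in derivatives of $g$ at $\omega^{\pm1}$.

*Step 2: choice of $h$.* For complex $\xi$ with $|\xi|\le r$, put
$$
h_0(\omega)=\frac1{1-\xi\omega},\qquad h_k=-\Pi_-\sum_{l=1}^k\mathcal L_lh_{k-l},\qquad F_\xi=F\Big[\sum_{k\le p}n^{-k}h_k\Big],
$$
where $\Pi_-$ retains the negative powers of a Laurent series.

For $k\ge1$ the function $h_k(1/\zeta)/\zeta$ is holomorphic in the disc, so the residue theorem gives $F[h_k]\in V_T$. Since $h_0(1/\zeta)/\zeta=1/(\zeta-\xi)$, it also gives $F[h_0]\in V_{T+\varphi(\xi)}$ for real $\xi$, and in this case $F[h_0]$ is real on $\mathbb R$.

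By construction, the bracket in (A.5) for $F_\xi$ equals $h^+(\omega)+O(n^{-p-1})$, where $h^+$ is holomorphic and locally uniformly bounded in the whole disc $|\omega|<\rho$. Let $\chi$ be a smooth cut-off function, supported in that disc and equal to $1$ for $|\omega|\le1+\delta$. Define
$$
G(\varphi(\omega))=\chi(\omega)\frac{E(\varphi(\omega))\,h^+(\omega)}{\sqrt{2\pi\varphi'(\omega)}},
$$
and let $G=0$ elsewhere. This function is holomorphic near $\overline\Omega$ and vanishes on $T$.

Write $d=\operatorname{dist}(z,\partial\Omega)$. On the image of the annulus $\big||\omega|-1\big|\le\delta$, formula (A.5) and Lemma B.1(b) give
$$|F_\xi-G|^2e^{-|z|^2}\le Cn^{-2p-2}\,n^{-1/2}e^{-cd^2}.$$
The integral of this bound is $O(n^{-2p-2})$, since $\partial\Omega$ has length $O(\sqrt n)$.

Everywhere else $d\ge c\sqrt n$. Directly from (A.4) we have $|F_\xi|e^{-|z|^2/2}\le Cn^{1/4}e^{-d^2/2}$, while $G$ and $\bar\partial G$ are controlled by Lemma B.1(b). These contributions are therefore $O(e^{-cn})$. Lemma B.2 now yields
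$$
\|PF_\xi\|=O(n^{-p-1}). \tag{A.6}
$$

*Step 3: the norm.* For every $F\in\mathcal F$, the reproducing property gives
$$
\langle F,F[h]\rangle=\frac1{2\pi}\int_{|\omega|=1}\frac{F(\varphi(\omega))}{E(\varphi(\omega))}\sqrt{\varphi'(\omega)}\;\overline{h(\omega)}\,|d\omega| .
$$
Insert (A.5) and use (A.6). It follows that the holomorphic function $\Gamma(\xi)=\langle P^\perp F_\xi,P^\perp F_{\bar\xi}\rangle$ has an expansion in powers of $1/n$, with remainder $O(n^{-p-1})$ and leading term
$$
(2\pi)^{-1/2}(1-\xi^2)^{-1}. \tag{A.7}
$$

*Step 4: the mean.* Let $q$ be a component of $f(t/\sqrt n)$. The value $\lambda_q(F[h])$ is obtained from (A.4) by replacing $e^{z\varphi}$ with $q(\varphi)e^{\varphi^2/2}$. On the circle $\zeta=e^{i\vartheta}$,
$$
|e^{\varphi^2/2}/E(\varphi)|=e^{-n(\operatorname{Im}g)^2}\le e^{-cn\sin^2\vartheta}.
$$
The quotient on the left has logarithmic derivative $n(g(\zeta)-g(1/\zeta))g'(\zeta)$. It equals $1$ at $\zeta=1$ and $(-1)^n$ at $\zeta=-1$. Laplace's method applies at both points, with $\Psi''(0)=-2g'(\pm1)^2$. So $n^{1/4}\lambda_q(F_\xi)$ has an expansion in powers of $1/n$ with leading term
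$$
\frac1{2\sqrt\pi}\left(\frac{q(b)}{\sqrt{g'(1)}\,(1-\xi)}+(-1)^n\frac{q(a)}{\sqrt{g'(-1)}\,(1+\xi)}\right). \tag{A.8}
$$
By Theorem 2.1(a), the norm of $\lambda_q$ on $V_T$ is $O(n^{1/4})$. Hence (A.6) gives $n^{1/4}\lambda_q(PF_\xi)=O(n^{-p-1/2})$.

*Step 5: conclusion.* For $\xi=\tanh\eta$, the vector $P^\perp F_\xi=P^\perp F[h_0]$ spans $V_{T+\varphi(\xi)}\ominus V_T$. By (B.7), formula (2.7) holds if $\psi$ has the components
$$n^{1/4}\lambda_q(P^\perp F_\xi)\big/\sqrt{\Gamma(\xi)} .$$
Formulas (A.7) and (A.8) give (2.8). All expansions are uniform and holomorphic in $|\xi|<r$, so Cauchy's estimates make them valid in $C^2[-\eta_0,\eta_0]$.

The coefficients arise from $g$ by finitely many differentiations, products, Laurent projections, integrations over the circle, and roots and reciprocals of functions bounded away from zero. They are therefore bounded and Lipschitz in $g$. $\square$

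### A.3 Proof of Theorem 3.1

Theorem 2.1(a) gives, for every design,
$$
\det M(T)\le(1+C\Delta_N)\,R(T)^{m^2}\det H(-1,1). \tag{A.9}
$$
Since $R(T)\le R^*$, both assertions follow once we find a design with $M(T)\succeq(1-C\Delta_N)H(-R^*,R^*)$.

Let $\nu=\lceil8\log N\rceil$. Divide $[-L,L]$ into $\lceil2L/\sqrt\nu\rceil$ equal cells, and give each midpoint multiplicity $\nu$. This uses at most $2L\sqrt\nu+\nu\le N/3$ points. Put $k$ points at each end-point, with $k$ as large as possible, and place a remaining point anywhere. With $R_1=R^*(2k,L)$ we have
$$R^*-R_1\le C(N-2k)/\sqrt N\le C\Delta_NR^* .$$

The quantity $\|P^\perp k_x\|$ can only decrease when points are added, so Lemma B.3 may be applied to sub-designs. For $|x|\le L$ we use the nearest midpoint, for which (2.5) gives
$$u(x)\ge\nu(\log4-3/4)\ge4\log N .$$
For $L<|x|\le R_1-\sqrt{2\log N}$ we use the $2k$ points at the ends. By Example 2.1 and (B.2), again $u(x)\ge4\log N$.

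Thus $\|P^\perp k_x\|\le N^{-2}\le R^{-2}$ for $|x|\le R_1-\sqrt{2\log N}$. This interval has length at least $R^*\ge R$. It lies in $[a,b]$, since by the maximum principle $u_T$ increases when points are added. Now (A.3) completes the proof. $\square$

### A.4 Proof of Theorem 3.2

Put $n=N-1$.

**Part (a).** Let $T$ be $D$-optimal. By Theorem 3.1 and (2.4), with $x=L/\sqrt N$,
$$
x\tau+\sqrt{1-\tau^2/2}\ge(1-C\Delta_N)\sqrt{1+2x^2}.
$$
On the compact range $0\le x\le(2+\gamma)^{-1/2}$ we have $x+2^{-1/2}<\sqrt{1+2x^2}$. So $\tau(T)$ is bounded away from $1$ for large $N$. By Lemma B.1(c) there is $\tau_0=\tau_0(\gamma)<1$ such that
$$
\tau(T')\le\tau_0\quad\text{whenever $T'$ is obtained by deleting one point of $T$.} \tag{A.10}
$$

Apply Theorems 2.1 and 2.2 to such a design $T'$. The matrix $W=\sqrt n\,\widetilde M(T')^{-1}$ satisfies $cI\preceq W\preceq CI$, and
$$
\det\widetilde M\big(T'+\varphi(\tanh\eta)\big)=\det\widetilde M(T')\,\big(1+n^{-1}\psi^TW\psi\big).
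$$
Write (2.8) as $\psi_0=v_+e^\eta+v_-e^{-\eta}$. Then $|v_\pm|\ge c$, because the first component of $f$ is $1$. Consequently
$$
(\psi^TW\psi)''=4e^{2\eta}v_+^TWv_++4e^{-2\eta}v_-^TWv_-+O(n^{-1})>0 .
$$
The determinant is therefore strictly convex in $\eta\in[-\eta_L,\eta_L]$. The deleted point maximizes it, and so must be an end-point.

**Part (b).** Let $M_j$ be the matrix $\widetilde M$ of the $N$-point design with $j$ points at $L$ and the others at $-L$. Let $T_j$ be the analogous $n$-point design. By symmetry $\det M_j=\det M_{N-j}$.

Suppose that some $j^*\ge N/2+1$ is optimal. We show that $\log\det M_j$ is strictly concave on $\{N-j^*,\dots,j^*\}$, which is a contradiction.

The interval $\mathcal J=[N-j^*,j^*-1]$ is symmetric about $n/2$, and $\tau(T_{j^*-1})\le\tau_0$ by (A.10). By Example 2.1, $\tau(T_j)<1$ for all integers $j\in\mathcal J$.

In (2.6), regard $R$ and $\tau$ as functions of $\kappa$. Then $\tau$ increases with $|\kappa|$, and
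$$\frac{d(\kappa R^2)}{d\kappa}=R^2(1-\kappa^2\tau^2)>0\qquad\text{as long as }\tau<1 .$$
Hence the equation $2j-n=\kappa R^2$ defines $\kappa,R,\tau,a,b$ and $g$ as smooth functions of a real variable $j\in\mathcal J$, with $\tau\le\tau_0$. Denoting derivatives in $j$ by dots, we find
$$
\dot\kappa=\frac2{R^2(1-\kappa^2\tau^2)},\quad \dot R=-\frac{\kappa\tau^2}{R(1-\kappa^2\tau^2)},\quad \dot b=\frac\tau{R(1+\kappa\tau)},\quad \dot a=\frac\tau{R(1-\kappa\tau)}. \tag{A.11}
$$

Put $\ell=L/\sqrt n$, so that $\tau$ and $\eta_L$ are of order $\ell$. We have
$$\varphi=\kappa L+\tfrac R2\big((1+\kappa)B_L+(1-\kappa)B_{-L}\big),\qquad B_L-B_{-L}=O(\ell).$$
Therefore (A.11) implies
$$
\dot g=O(\ell/n)\ \text{ on }|\zeta|\le\rho,\qquad \dot\eta_L=O(\ell^3/n). \tag{A.12}
$$
Let $\mathcal H(j)$ be the matrix $H(a,b)$ for the vector $f(t/\sqrt n)$. Its eigenvalues are of order $\sqrt n$. By (A.11), its first three derivatives are $O(\ell n^{-1/2})$, $O(\ell^2n^{-3/2})$ and $O(\ell^2n^{-5/2})$.

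Apply Theorem 2.2 with $p=3$ to $T_j$. Adding the point $L$ gives $M_{j+1}$ and adding $-L$ gives $M_j$, so that
$$M_{j+1}-M_j=n^{-1/2}\big[\psi\psi^T\big]_{-\eta_L}^{\eta_L}.$$
Here $\varphi'(\pm1)=R(1\pm\kappa\tau)\cosh2\eta_L$, and the mixed terms in $\psi_0\psi_0^T$ do not depend on $\eta$. By (2.8) and (A.11), the contribution of $\psi_0\psi_0^T$ is exactly $\dot{\mathcal H}(j)$. Thus
$$
M_{j+1}-M_j=\dot{\mathcal H}(j)+n^{-3/2}\mathcal E_j+O(n^{-7/2}),
$$
where $\mathcal E_j$ is the increment over $[-\eta_L,\eta_L]$ of a function which is bounded in $C^2$ and Lipschitz in $g$. It follows that $\mathcal E_j=O(\ell)$ and, by (A.12), that $\mathcal E_j-\mathcal E_{j-1}=O(\ell^2/n)$.

The assumption $L^2\ge\gamma$ means that $\ell^2\ge\gamma/n$. For $N-j^*<j<j^*$ we therefore obtain, uniformly,
$$
M_{j\pm1}-M_j=\pm\dot{\mathcal H}(j)+o(\ell n^{-1/2}),\qquad M_{j+1}-2M_j+M_{j-1}=\ddot{\mathcal H}(j)+o(\ell^2n^{-3/2}).
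$$
Moreover $M_j=\mathcal H(j)+o(\sqrt n)$, by Theorem 2.1 and (2.7).

Put $Z_\pm=M_j^{-1}(M_{j\pm1}-M_j)=O(\ell/n)$. The second difference of $\log\det M_j$ equals
$$
\operatorname{tr}(Z_++Z_-)-\tfrac12\operatorname{tr}(Z_+^2+Z_-^2)+O(\ell^3n^{-3})=\frac{d^2}{dj^2}\log\det\mathcal H+o(\ell^2n^{-2}).
$$
Now $\log\det\mathcal H=\frac{m^2}2\log R^2+\text{const}$, and
$$\frac{d}{dj}R^2=-\frac{2\kappa\tau^2}{1-\kappa^2\tau^2}.$$
Since $\tau$ increases with $|\kappa|$, the second derivative of $R^2$ is at most $-2\tau^2\dot\kappa\le-4\tau^2/R^2$. Hence
$$
\frac{d^2}{dj^2}\log\det\mathcal H\le-\frac{2m^2\tau^2}{R^4}\le-c\,\ell^2n^{-2}.
$$
The second difference is thus negative for large $N$, as required.

**Part (c).** Let $T$ have $i$ points at $-L$ and $j=N-i\ge N/2$ points at $L$. The discs of radii $\sqrt i$ and $\sqrt j$ around these points are separated by a gap of length at least $2L-\sqrt{2N}\ge c\sqrt N$. Let $x$ be the midpoint of the gap, and form $T'$ by moving one point from $L$ to $x$.

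Let $F_1,F_2$ be unit vectors in two of the three spaces associated with the clusters at $-L$, $x$ and $L$. Let $d_1(z),d_2(z)$ be the distances from $z$ to the corresponding discs. By Lemma B.3,
$$
|\langle F_1,F_2\rangle|\le C\int e^{-(d_1^2+d_2^2)/4}\,dA=O(e^{-cN}).
$$
Hence the information matrices of the clusters add up, apart from factors $1\pm O(e^{-cN})$ in the Loewner ordering.

Translate a single cluster to the origin and apply Theorems 2.1 and 2.2. They show that $M_{11}(T)\le C\sqrt N$, and that a cluster of $j-1$ points carries at least $1-C/N$ times the information matrix of a cluster of $j$ points. Consequently
$$M(T')\succeq(1-C/N)\big(M(T)+f(x)f^T(x)\big).$$
The Cauchy–Schwarz inequality gives $f^T(x)M(T)^{-1}f(x)\ge1/M_{11}(T)$. Therefore
$$
\frac{\det M(T')}{\det M(T)}\ge(1-C/N)^m\big(1+c/\sqrt N\big)>1
$$
for large $N$, and $T$ is not optimal. $\square$

### A.5 Proof of Theorem 3.3

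Delete a point from an optimal design, and define $T'$, $n$ and $W$ as in part (a) above. Since $L$ is fixed, Lemma 2.2 and Theorem 2.1 give $\tau(T')\to0$, $g(\zeta)\to\zeta$ and $W\to H(-1,1)^{-1}$, uniformly in $T'$.

Number the coordinates $0,\dots,m-1$. After rescaling, the criterion is $\operatorname{tr}(A_n\widetilde M^{-1})$ with $(A_n)_{il}=n^{-(i+l)/2}A_{il}$. If $k$ is the first index with $A_{kk}>0$, then $n^kA_n\to A_{kk}\mathbf e_k\mathbf e_k^T$.

By (2.7), adding the point $\varphi(\tanh\eta)$ lowers the criterion by a positive multiple of
$$
\frac{\psi^TW(n^kA_n)W\psi}{1+n^{-1}\psi^TW\psi}.
$$
On $[-\eta_L,\eta_L]$, the second derivative of this function converges uniformly to a positive multiple of
$$\sum_\pm\big(\mathbf e_k^TH(-1,1)^{-1}f(\pm1)\big)^2 .$$
Up to a positive factor, $\mathbf e_k^TH(-1,1)^{-1}f(1)$ is the coefficient of $t^k$ in
$$\sum_{l<m}(2l+1)P_l(t)=P_m'(t)+P_{m-1}'(t),$$
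where the $P_l$ are the Legendre polynomials. This coefficient is non-zero, because $P_l$ contains every power $t^l,t^{l-2},\dots$ and the two summands have opposite parity. The reduction of the criterion is thus strictly convex in $\eta$, and the deleted point is an end-point. $\square$

### A.6 Proof of Theorem 3.4

By Theorem 3.2(b) we may assume that $L^2\ge N/3$. We may also pass to a subsequence along which $\tau\to\tau_\infty$.

Theorem 3.1 gives $R\ge R^*-o(\sqrt N)$. As $R\le L\tau+\sqrt N$ and $R^*\ge L+\sqrt{N/2}$, it follows that $\tau_\infty\ge1-\sqrt3(1-2^{-1/2})>0$. It also follows that the two outer terms of (B.5) differ by $o(\sqrt N)$. Near equality in the Cauchy–Schwarz inequality then yields
$$
N^{-1/2}\mathbf w=\frac{X_L+X_{-L}}{\sqrt{4-2\tau^2}}+o(1). \tag{A.13}
$$
In particular $\langle\mathbf w,X_L\rangle\neq0$, so $L\in\Omega$.

Consider the measure $\mu_N=N^{-1/2}\sum w_t\delta_{\eta_t-\eta_L}$, summed over the component containing $L$. We have $\mathrm{sech}^2*\mu_N\le1$, so its masses on unit intervals are uniformly bounded. By (A.13), $\mathrm{sech}^2*\mu_N$ converges pointwise to $\mathrm{sech}^2*\mu$, where
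$$
\mu=(4-2\tau_\infty^2)^{-1/2}\big(\delta_0+\delta_{-\operatorname{artanh}\tau_\infty}\big)
$$
and the second atom is absent if $\tau_\infty=1$. The Fourier transform of $\mathrm{sech}^2$ has no zeros. Hence every vague limit point of $\mu_N$ equals $\mu$.

So there are $\epsilon_N\to0$ such that the design points with $|\eta_t-\eta_L|\le\epsilon_N$ have total weight $(1+o(1))\sqrt{N/(4-2\tau^2)}$. For these points (A.13) gives
$$\langle\mathbf w,X_t\rangle=\big(\tfrac12+o(1)\big)\sqrt{N(4-2\tau^2)} .$$
By (B.3), their multiplicities add up to $N/2+o(N)$.

The derivative of $x=\varphi(\tanh\eta)$ with respect to $\eta$ is $\langle\mathbf w,X_x\rangle\le\sqrt N$. These points therefore lie within $\epsilon_N\sqrt N$ of $L$. The same argument applies to $-L$. $\square$

## Appendix B. Droplets and the Fock space

### B.1 Proof of Lemma 2.1

By uniqueness, $u$ is even in $y$. The derivative $u_y$ is harmonic in $\Omega\cap\{y>0\}$. It vanishes on $\partial\Omega$, where $u$ has a minimum, and on $\mathbb R\setminus T$. Near a design point, $u+2n_t\log|z-t|$ is smooth and even in $y$, so that $\limsup u_y\le0$ there. The maximum principle gives $u_y\le0$ for $y>0$.

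Each component of $\Omega$ therefore retracts onto a real interval and is simply connected. A component without design points would carry a positive subharmonic function with zero boundary values, which is impossible.

The function $S=\bar z-\partial_zu$ is meromorphic in $\Omega$, with simple poles of residue $n_t$ at the design points. Moreover $S\circ\varphi-\bar\varphi\to0$ as $|\zeta|\to1$. Schwarz reflection, applied to $\varphi+S\circ\varphi$ and $i(\varphi-S\circ\varphi)$, shows that $\varphi$ is rational and that
$$S(\varphi(\zeta))=\varphi(1/\zeta).$$
Since $\varphi$ is bounded in $\mathbb D$, the only poles of $\varphi(1/\zeta)$ are the points $s_t$, and the residues are $n_t/\varphi'(s_t)$. As $B_t(1/\zeta)=1/B_t(\zeta)$, we obtain (2.2) with
$$w_t=\frac{n_t}{(1-s_t^2)\varphi'(s_t)} .$$
Differentiating $\varphi(\tanh\eta)=x_0+\sum w_t\tanh(\eta-\eta_t)$ gives (2.3). $\square$

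The formula for $S$ also gives the gradient of $u$ at $z=\varphi(\zeta)$:
$$
u_x+iu_y=-2\sum_tw_tB_t(\zeta)\big(|B_t(\zeta)|^{-2}-1\big). \tag{B.1}
$$
For $\max T<x<b$ we have $0<B_t<1$, and hence $-u_x\ge4\sum w_t(1-B_t)=4(b-x)$. Thus
$$
u(x)\ge2(b-x)^2,\qquad \max T<x<b. \tag{B.2}
$$

### B.2 Proof of Lemma 2.2

For real $x\in\Omega$, define $\eta_x$ by $x=\varphi(\tanh\eta_x)$, using the map of the component of $x$. The function $\mathrm{sech}^2$ has a positive Fourier transform. So there are unit vectors $X_x$, $x\in\mathbb R$, in a real Hilbert space such that
$$\langle X_x,X_{x'}\rangle=\mathrm{sech}^2(\eta_x-\eta_{x'})$$
if $x,x'$ lie in one component, and $\langle X_x,X_{x'}\rangle=0$ for all other pairs $x\ne x'$. Put $\mathbf w=\sum_tw_tX_t$, the sum being over all components. By (2.3),
$$
n_t=w_t\langle\mathbf w,X_t\rangle,\qquad|\mathbf w|^2=N. \tag{B.3}
$$
In particular $R\ge\sum w_t\ge\sqrt N$.

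The metric $\varrho(x,x')=|X_x-X_{x'}|/\sqrt2$ equals $\tanh|\eta_x-\eta_{x'}|$ within a component, and equals $1$ for all other distinct pairs. Thus $\tau=\varrho(-L,L)$. Put $\alpha_t=\varrho(t,L)$ and $\beta_t=\varrho(t,-L)$. By (2.2),
$$
\sum_tw_t(\alpha_t+\beta_t)=\operatorname{length}(\Omega\cap[-L,L])\le2L. \tag{B.4}
$$
Since $\alpha_t+\beta_t\ge\tau$, this proves $\tau\le2L/\sqrt N$.

We claim that
$$
2R-2L\tau\le\langle\mathbf w,X_L+X_{-L}\rangle\le\sqrt{N(4-2\tau^2)}. \tag{B.5}
$$
The second inequality is the Cauchy–Schwarz inequality. The middle term equals $\sum w_t(2-\alpha_t^2-\beta_t^2)$. If $\tau<1$, then $R=\sum w_t$ and $\alpha_t,\beta_t\le\tau$, so the first inequality follows from (B.4).

If $\tau=1$, it suffices by symmetry to show that $b-L\le\langle\mathbf w,X_L\rangle$. This is trivial if $b\le L$. Otherwise $L$ lies in the last component, and
$$b-L=\sum w_t(1-\alpha_t)\le\sum w_t(1-\alpha_t^2)=\langle\mathbf w,X_L\rangle .$$

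This proves (B.5), and with it the middle inequality in (2.4). The maximum of $L\tau+\sqrt{N(1-\tau^2/2)}$ over $[0,1]$ is $R^*$.

Finally let $\tau<1$. Then (B.3) gives $N\ge(1-\tau^2)R^2$, and clearly $L\le R$. Since $\tanh$ is odd, $\sum w_tt=Rx_0$, so that $|x_0|\le L$. $\square$

### B.3 Uniform regularity

**Lemma B.1.** *Fix $\tau_0=\tanh2\eta_0\in(0,1)$ and put $s_0=\tanh\eta_0$. There are $\rho\in(1,1/s_0)$ and $\tau_1<1$ such that every $n$-point design with $\tau(T)\le\tau_0$ has the following properties.*

*(a) The map $g=\varphi/\sqrt n$ is uniformly bounded and uniformly bi-Lipschitz on $|\zeta|\le\rho$.*

*(b) There is a holomorphic function $E$ on $\varphi(\rho\mathbb D)$, real on the real axis, with $E(b)>0$ and zero multiset $T$, such that $|E|^2=e^{|z|^2-u}$ on $\overline\Omega$. On its whole domain it satisfies*
$$
(E'/E)(\varphi(\zeta))=\varphi(1/\zeta),\qquad |E(z)|^2e^{-|z|^2}\le e^{-c\operatorname{dist}(z,\partial\Omega)^2}.
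$$

*(c) If $n$ is sufficiently large, deleting any one point leaves a design with $\tau\le\tau_1$.*

**Proof.** (a) By Lemma 2.2, $g$ belongs to the compact family of functions
$$x+\int\frac{\zeta-s}{1-s\zeta}\,\mu(ds),$$
where $x\in[-C,C]$ and $\mu$ is a positive measure on $[-s_0,s_0]$ with mass in $[1,C]$.

On the open upper semicircle, each integrand has positive imaginary part, and its real part has negative angular derivative. The derivatives at $\pm1$ are positive. Every member of the family is therefore injective on the unit circle, with non-vanishing derivative there. By the argument principle it is univalent on $\overline{\mathbb D}$. Its difference quotient thus has no zero on $\overline{\mathbb D}^2$, and (a) follows by compactness.

(b) The function $|z|^2-u-\sum n_t\log|z-t|^2$ is harmonic in $\Omega$ and even in $y$. Write it as $2\operatorname{Re}Q$, with $Q$ holomorphic and real on $(a,b)$, and put $E=e^Q\prod(z-t)^{n_t}$. Then $E'/E=S$, and the identity $S(\varphi(\zeta))=\varphi(1/\zeta)$ continues $Q$ to $\varphi(\rho\mathbb D)$.

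Let $\tilde u=|z|^2-\log|E|^2$ and $d=\operatorname{dist}(z,\partial\Omega)$. On $\partial\Omega$ we have $\tilde u=0$, $\nabla\tilde u=0$ and $\Delta\tilde u=4$. For $d\le c\sqrt n$, the third derivatives of $\tilde u$ are $O(n^{-1/2})$. Hence
$$\tilde u=2d^2+O(d^3/\sqrt n)\ge d^2\qquad\text{for }d\le c_0\sqrt n,$$
with a small constant $c_0$. After decreasing $\rho$, this covers all points of $\varphi(\rho\mathbb D)$ outside $\Omega$.

Now let $z\in\Omega$, $\operatorname{Im}z\ge0$ and $d\ge c_0\sqrt n$. By (B.1), in the upper half of $\Omega$,
$$-u_y\ge c\sqrt n\,(1-|\zeta|)\operatorname{Im}\zeta .$$
By (a), the right side is at least $c\sqrt n$ on the segment from $z+id/4$ to $z+id/2$. Thus $u(z)\ge cn\ge c'd^2$.

(c) Let $T'$ arise by deleting $t$. The function $u_{T'}-u_T-2\log|B_t\circ\varphi^{-1}|$ is superharmonic in $\Omega_T$ and non-negative on its boundary. It is therefore non-negative.

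Fix $r\in(s_0,1)$. By (b), on the curve $\varphi(\{|\zeta|=r\})$ we have $u_{T'}\ge cn-C>0$. By Lemma 2.1, $\Omega_{T'}$ then contains $\varphi(r\mathbb D)\supset[-L,L]$. The Schwarz–Pick lemma gives $\tau(T')\le\tanh(2\operatorname{artanh}(s_0/r))$. $\square$

### B.4 Transformation to the Fock space

Let $\mathcal F$ be the Hilbert space of entire functions with
$$\|F\|^2=\pi^{-1}\int_{\mathbb C}|F|^2e^{-|z|^2}dA<\infty .$$
We use the same norm for functions which are not holomorphic. Put $e_w(z)=e^{zw}$ and $k_w=e^{-|w|^2/2}e_{\bar w}$. Then $\|k_w\|=1$ and $\langle F,k_w\rangle=F(w)e^{-|w|^2/2}$.

The process $e^{t^2/2}\varepsilon(t)$ has covariance $e^{st}=\langle e_s,e_t\rangle$. The observations of a design therefore correspond to the subspace
$$
V_T=\operatorname{span}\{z^ie^{tz}:\ t\in T,\ 0\le i<n_t\}.
$$
Its orthogonal complement consists of the functions vanishing on $T$, with multiplicities. We write $P$ and $P^\perp$ for the two orthogonal projections.

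For a real polynomial $q$, let $\check q=\sum_l(-\frac12)^lq^{(2l)}/l!$. For $F$ of exponential type define
$$
\lambda_q(F)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\check q(x)\langle F,k_x\rangle\,dx. \tag{B.6}
$$
Then $\lambda_q(e_w)=q(w)e^{w^2/2}$, which is the mean of the transformed process under the trend $q$. Consequently, for $q=v^Tf$,
$$
v^TM(T)v=\sup\{|\lambda_q(F)|^2:\ F\in V_T,\ \|F\|=1\}. \tag{B.7}
$$

**Lemma B.2.** *Let $G$ be smooth with compact support, holomorphic near $\overline\Omega$, and vanishing on $T$ with multiplicities. Then there is $F\in V_T^\perp$ with $\|F-G\|\le\|\bar\partial G\|$.*

**Proof.** We use the theorem of Hörmander (1965) in one variable. If $\Phi$ is smooth and $\partial\bar\partial\Phi>0$, then $\bar\partial v=h$ has a solution with
$$\int|v|^2e^{-\Phi}\,dA\le\int\frac{|h|^2e^{-\Phi}}{\partial\bar\partial\Phi}\,dA .$$

By (2.1), $\Phi=|z|^2-u$ is subharmonic, and it equals $|z|^2$ near the support of $h=\bar\partial G$. Apply the theorem to radial mollifications of $\Phi$ at scale $\epsilon$, with $\epsilon|z|^2$ added. These weights decrease to $\Phi$. Passing to a weak limit, we obtain a solution $v$ with
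$$\int|v|^2e^{u-|z|^2}dA\le\int|h|^2e^{-|z|^2}dA .$$

Near a design point $t$, the function $v$ is holomorphic and $e^u$ is of order $|z-t|^{-2n_t}$. So $v$ vanishes at $t$ to order at least $n_t$. Since $u\ge0$, the function $F=G-v$ has the required properties. $\square$

**Lemma B.3.** *For every design and every $z\in\mathbb C$,*
$$
\|P^\perp k_z\|^2\le e^{-u(z)},\qquad \|Pk_z\|\le Ce^{-\operatorname{dist}(z,\Omega)^2/4},
$$
*where $C$ is an absolute constant.*

For real $x$, the quantity $\|P^\perp k_x\|^2$ is the error variance of the best linear predictor of $\varepsilon(x)$ from the values of $\varepsilon$ on the design. The lemma thus says that the process is almost determined where $u$ is large, and almost unobserved away from the droplet.

**Proof.** Let $F\in V_T^\perp$ with $\|F\|=1$. The function $\log|F|^2-|z|^2+u$ is subharmonic in $\Omega$ and non-positive outside $\Omega$. It is therefore non-positive everywhere, which gives the first bound.

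For the second bound we may assume that $d=\operatorname{dist}(z,\Omega)\ge3$. Take a smooth function $0\le\chi\le1$ with gradient bounded by an absolute constant, equal to $1$ on the disc of radius $d-2$ around $z$ and to $0$ outside the disc of radius $d-1$. Lemma B.2 with $G=\chi k_z$ gives
$$
\|Pk_z\|\le\|(1-\chi)k_z\|+\|k_z\,\bar\partial\chi\|\le Ce^{-(d-2)^2/2}. \qquad\square
$$

## References

Aharonov, D. and Shapiro, H. S. (1976). Domains on which analytic functions satisfy quadrature identities. *J. Analyse Math.* 30, 39–73.

Crary, S. B. (2002). Design of computer experiments for metamodel generation. *Analog Integr. Circuits Signal Process.* 32, 7–16.

Dette, H., Kunert, J. and Pepelyshev, A. (2008). Exact optimal designs for weighted least squares analysis with correlated errors. *Statist. Sinica* 18, 135–154.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* 44, 113–152. arXiv:1501.01774.

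Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Ann. Statist.* 47, 1928–1959.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem. *SIAM/ASA J. Uncertain. Quantif.* 9, 1589–1614.

Gustafsson, B. and Sakai, M. (1994). Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.* 22, 1221–1245.

Hainy, M., Müller, W. G. and Pázman, A. (2025). Practical aspects of the virtual noise convex optimum design approach for correlated responses. arXiv:2504.17651.

Hedenmalm, H. and Makarov, N. (2013). Coulomb gas ensembles and Laplacian growth. *Proc. London Math. Soc.* 106, 859–907.

Hedenmalm, H. and Wennman, A. (2020). Off-spectral analysis of Bergman kernels. *Comm. Math. Phys.* 373, 1049–1083.

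Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 89–152.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Loh, W.-L. and Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* 28, 880–904.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.* 32, 307–338.

Näther, W. (1985). *Effective Observation of Random Fields.* Teubner.

Pázman, A., Hainy, M. and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. *Electron. J. Stat.* 16, 5659–5691.

Richardson, S. (1972). Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. *J.Fluid Mech.* 56, 609–618.

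Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Sakai, M. (1982). *Quadrature Domains.* Lecture Notes in Mathematics 934. Springer.

Sakai, M. (1998). Sharp estimates of the distance from a fixed point to the frontier of a Hele-Shaw flow. *Potential Anal.* 8, 277–302.

Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5, 138–175.
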